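# When Is Label Projection Correlation a Gini Correlation of Ranks?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a continuous univariate feature, the label projection correlation equals the Gini distance correlation of the ranks. We ask whether a multivariate feature has ranks in the same sense. We allow any transformation into a Hilbert space, and hence any Mercer kernel, chosen with full knowledge of the feature distribution. For features with a density we give a complete answer. In dimension three or more, no such transformation exists. In the plane, one exists for exactly one family of distributions, up to similarity. Its members are explicit and are supported on ellipses of eccentricity at most $1/\sqrt2$. For every other multivariate density, each transformed Gini correlation is larger than the label projection correlation for some label and smaller for another. For distributions with full support, and for bounded densities with bounded support, the two correlations cannot even agree up to constant factors.

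**Keywords**: Projection correlation, Gini distance correlation, Multivariate ranks, Categorical variable, Radon transform

# 1. Introduction

Many dependence measures are built from distances or from angles. Distance correlation (Székely et al. 2007) is of the first kind, and projection correlation (Zhu et al. 2017) is of the second. Both have counterparts for a numerical feature $X$ and a categorical label $Y$. Dang et al. (2021) introduced the Gini distance correlation $\mathrm{gCor}$, and Zhang et al. (2021) computed it in a reproducing kernel Hilbert space (RKHS). Liu and Shang (2025) studied the label projection correlation $LPC$, a normalized average over projections of the index of Cui et al. (2015), as an alternative that needs no choice of kernel.

In one dimension the two constructions meet. If $X$ has a continuous distribution function $F$, Eq.(19) of Liu and Shang (2025) reduces to

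$$LPC(X,Y)=\mathrm{gCor}(F(X),Y)\quad\text{for every label }Y. \tag{1}$$

This identity underlies their fast algorithm. It also shows that the univariate $LPC$ is an RKHS-based Gini correlation with an automatically chosen kernel, namely $F(x)F(y)$. It is natural to ask what replaces $F$ in higher dimensions. Spatial ranks (Möttönen and Oja 1995) are one candidate. Optimal transport ranks are another, since their energy statistic reduces to the Cramér–von Mises statistic on the line (Deb and Sen 2023).

The closest earlier results do not decide this question. Kim et al. (2020) showed that the projection-averaged Cramér–von Mises distance is the energy distance of a metric $\rho$ of negative type, the angular distance. Thus $\sqrt\rho$ is always a Hilbert space distance, whereas Eq.(1) requires this of $\rho$ itself. Kovalev (2014) gave conditions under which a metric defined by a measure on hyperplanes, as $\rho$ is, has a bi-Lipschitz Euclidean embedding. We will see that such an embedding need not make the correlations comparable.

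In this paper, we determine all densities for which an analogue of Eq.(1) holds, without smoothness or moment conditions. Beyond the line, there is only a one-parameter family in the plane. The answer is unchanged if equality is weakened to a one-sided inequality, or to agreement in the ordering of labels. We also show that comparison up to constant factors fails for the usual multivariate models, although it holds for some bounded density in every dimension.

Section 2 formulates the problem and states the results. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

# 2. Rank Representations of Label Projection Correlation

### *2.1 Motivation*

Throughout, $X\in\mathbb R^p$ has an atomless law $P$ with support $S$. Fix $K\ge2$ and positive class probabilities $p_1,\dots,p_K$. A *label* is any $Y\in\{1,\dots,K\}$, jointly distributed with $X$, that has these class probabilities. Let $X_1,X_2$ be independent copies of $X$, and let $X_1^{(k)},X_2^{(k)}$ be independent copies of $X$ given $Y=k$. For a distance $d$, consider

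$$\frac{Ed(X_1,X_2)-\sum_{k=1}^Kp_kEd(X_1^{(k)},X_2^{(k)})}{Ed(X_1,X_2)}. \tag{2}$$

The correlation $LPC(X,Y)$ is Eq.(2) for the angular distance

$$\rho(x,y)=E\arccos\frac{(x-X)^T(y-X)}{\|x-X\|\|y-X\|}=\pi\int\big|F_\alpha(\alpha^Tx)-F_\alpha(\alpha^Ty)\big|\,d\sigma(\alpha). \tag{3}$$

Here $\sigma$ is the uniform probability measure on the unit sphere, and $F_\alpha$ is the distribution function of $\alpha^TX$. The second equality holds because a random hyperplane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$ (Escanciano 2006). The function $\rho$ is continuous, bounded by $\pi$, and additive along line segments. Since the angles of a triangle sum to $\pi$, we have $E\rho(X_1,X_2)=\pi/3$.

A *transformation* is a Borel map $T$ from $S$ into a separable Hilbert space with $0<E\|T(X_1)-T(X_2)\|<\infty$. It may depend on $P$, but not on the label. The correlation $\mathrm{gCor}(T(X),Y)$ is Eq.(2) for $d(x,y)=\|T(x)-T(y)\|$. The choice $T(x)=\kappa(x,\cdot)$ gives the RKHS-based Gini correlation with kernel $\kappa$. We call $T$ *normalized* if $Ed(X_1,X_2)=\pi/3$, which can always be arranged by scaling.

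For a signed measure $\nu$ of total mass zero, put $\mathcal E_d(\nu)=-\iint d(x,y)\,\nu(dx)\nu(dy)$. Expanding the products shows that the numerator of Eq.(2) equals

$$\sum_{k=1}^K\frac{\mathcal E_d(\nu_k)}{p_k},\qquad \nu_k(dx)=\{\Pr(Y=k\mid X=x)-p_k\}\,P(dx). \tag{4}$$

Moreover, Eq.(3) gives

$$\mathcal E_\rho(\nu)=2\pi\iint\nu\{x:\alpha^Tx\ge t\}^2\,dF_\alpha(t)\,d\sigma(\alpha)\ge0. \tag{5}$$

Lemma 1 converts statements about labels into statements about points.

***Lemma 1.*** *Let $T$ be normalized and let $d(x,y)=\|T(x)-T(y)\|$.*

(1) *Suppose that $0<c_1\le c_2<\infty$ and*

$$c_1LPC(X,Y)\le\mathrm{gCor}(T(X),Y)\le c_2LPC(X,Y)\quad\text{for every label }Y. \tag{6}$$

*Then, after a change on a $P$-null set, $T$ is continuous and $c_1\mathcal E_\rho(\nu)\le\mathcal E_d(\nu)\le c_2\mathcal E_\rho(\nu)$ for every finitely supported $\nu$ on $S$ of total mass zero. In particular, $c_1\rho\le d\le c_2\rho$ on $S\times S$.*

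(2) *If $LPC(X,Y)-\mathrm{gCor}(T(X),Y)$ is nonnegative for all labels, or nonpositive for all labels, then it is zero for all labels.*

### *2.2 A Family of Planar Distributions with Ranks*

Let $e_1=(1,0)^T$. For $\varepsilon\ge0$ and $y\in\mathbb R^2$, define

$$q_\varepsilon(y)=1-\varepsilon^2+2\varepsilon y_1+2\varepsilon^2\|y\|^2=\tfrac12-\varepsilon^2+2\big\|\varepsilon y+\tfrac12e_1\big\|^2. \tag{7}$$

The second expression shows that $q_\varepsilon\ge0$ on the unit disc if and only if $\varepsilon\le1/\sqrt2$. For larger $\varepsilon$, it is negative at the interior point $-e_1/(2\varepsilon)$.

***Theorem 1.*** *For $0\le\varepsilon\le1/\sqrt2$, the function*

$$\frac{q_\varepsilon(y)}{2\pi(1+\varepsilon y_1)\sqrt{1-\|y\|^2}},\qquad\|y\|<1, \tag{8}$$

*is a probability density. Let $V$ have this density, let $P_\varepsilon$ be the law of $X=V/(1+\varepsilon V_1)$, and put*

$$T_\varepsilon(x)=\frac{x}{1-\varepsilon x_1}.$$

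*Then $\rho(x,y)=\|T_\varepsilon(x)-T_\varepsilon(y)\|$ on the support of $P_\varepsilon$. Consequently $LPC(X,Y)=\mathrm{gCor}(T_\varepsilon(X),Y)$ for every label $Y$.*

The support of $P_\varepsilon$ is $\{x:\|x\|\le1-\varepsilon x_1\}$, the solid ellipse of eccentricity $\varepsilon$ with a focus at the origin. The rank map $T_\varepsilon$ is projective. It sends the ellipse to the unit disc and the focus to the centre.

The law $P_0$ is the planar projection of the uniform law on the sphere in $\mathbb R^3$. Its one-dimensional projections are uniform by Archimedes' theorem, and it is familiar from the plank problem (Gardner 1988). For $\varepsilon>0$ the projections are not uniform and depend on the direction.

### *2.3 Classification*

Our main result is that there are no other examples. A similarity is a map $x\mapsto aCx+b$ with $a>0$ and $C$ orthogonal. Similarities preserve angles, and hence $LPC$.

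***Theorem 2.*** *Suppose that $p\ge2$ and $X$ has a density. For a transformation $T$, the following are equivalent.*

(1) *$LPC(X,Y)=\mathrm{gCor}(T(X),Y)$ for every label $Y$.*

(2) *$LPC(X,Y)\ge\mathrm{gCor}(T(X),Y)$ for every label, or $LPC(X,Y)\le\mathrm{gCor}(T(X),Y)$ for every label.*

(3) *For any two labels, $LPC(X,Y)\le LPC(X,Y')$ implies $\mathrm{gCor}(T(X),Y)\le\mathrm{gCor}(T(X),Y')$.*

(4) *$p=2$, and there are $\varepsilon\in[0,1/\sqrt2]$, a similarity $L$ and a constant $c>0$ such that $L(X)\sim P_\varepsilon$ and, almost surely,*

$$\|T(X_1)-T(X_2)\|=c\,\|T_\varepsilon(L(X_1))-T_\varepsilon(L(X_2))\|.$$

Taking $T(x)=x$ identifies the cases in which the two original correlations coincide.

***Corollary 1.*** *Suppose that $X\in\mathbb R^p$ has a density and a finite mean. Then $LPC(X,Y)=\mathrm{gCor}(X,Y)$ for every label if and only if either $p=1$ and $X$ is uniform on an interval, or $p=2$ and $X$ has law $P_0$ up to similarity.*

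The proof of Theorem 2 first shows that $T$ is projective. This is a version, for sets of positive measure, of the classical fact that line-preserving maps are projective. All projections of $X$ are then known explicitly, and their moments force the convex hull of $T(S)$ to be an ellipsoid. For that step we adapt the moment and Hankel determinant argument of Boman (2021). Related characterizations of ellipsoids appear in Koldobsky et al. (2017) and in the survey of Agranovsky et al. (2022). Finally, the mass near the boundary rules out $p\ge3$, and positivity bounds the eccentricity.

### *2.4 Comparison up to Constant Factors*

One may still hope that a well-chosen kernel reproduces the order of magnitude of $LPC$. For the usual models it does not.

***Theorem 3.*** *Let $p\ge2$, and suppose that one of the following holds.*

(A) *$S$ contains two non-parallel lines, as it does when $S=\mathbb R^p$.*

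(B) *$X$ has a bounded density and the closed convex hull of $S$ contains no line, as happens when $S$ is bounded or lies in an orthant.*

*Then no transformation $T$ satisfies Eq.(6), whatever the constants $0<c_1\le c_2<\infty$.*

The obstruction is not metric distortion. For a bounded density with bounded support, Lemma 2 in the Appendix shows that $\rho$ is within constant factors of the Euclidean distance on $S$, and yet Theorem 3 applies.

Theorem 1 shows that boundedness of the density cannot be removed from (B). The next result shows that a condition on the support is also needed.

***Theorem 4.*** *For every $p\ge2$, there is a bounded density on $\mathbb R^p$ for which Eq.(6) holds, with some $0<c_1\le c_2<\infty$, for*

$$T(x)=\frac{(x,1)}{\sqrt{1+\|x\|^2}}\in\mathbb R^{p+1}. \tag{9}$$

# 3. Examples

***Example 1. Group feature selection***

In Example 1 of Liu and Shang (2025), each feature group is a three-dimensional vector with normal, $t(1)$ or $t(2)$ errors. It has a density with full support, so Theorems 2 and 3 apply. Hold its distribution fixed, and take for $T$ the feature map of a Gaussian kernel with any bandwidth, the spatial rank, or an optimal transport rank. In each case, $LPC$ and the transformed Gini correlation order some pair of labels differently. Their ratio also fails to stay in any compact subset of $(0,\infty)$.

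***Example 2. Singular distributions***

The density assumption in Theorem 2 is needed. If $X$ is uniform on the unit sphere in $\mathbb R^3$, then $F_\alpha(t)=(1+t)/2$ on $[-1,1]$. Eq.(3) gives $\rho(x,y)=\frac\pi4\|x-y\|$ on the sphere, so $LPC=\mathrm{gCor}$.

If $X$ is uniform on the unit circle and $x,y$ bound an arc of length $\theta$, the inscribed angle theorem gives $\rho(x,y)=\theta-\theta^2/(2\pi)$. Hence

$$\rho(x,y)^2=\frac{12}{\pi^2}\sum_{j\ge1}\frac{1-\cos j\theta}{j^4}.$$

Thus $T(e^{i\theta})=(j^{-2}e^{ij\theta})_{j\ge1}$ reproduces $LPC$, with ranks in an infinite-dimensional space.

***Example 3. A multivariate Student distribution***

Let $X$ have density proportional to $(1+\|x\|^2)^{-p}$, with $p\ge2$. Every unit projection has density proportional to $(1+t^2)^{-(p+1)/2}$. Therefore the map $(\alpha,t)\mapsto(\alpha,-t)/\sqrt{1+t^2}$ sends $dF_\alpha(t)\,d\sigma(\alpha)$ to the uniform law on the unit sphere of $\mathbb R^{p+1}$. By Eq.(3), $\rho(x,y)$ is the great-circle distance between the images of $x$ and $y$ under Eq.(9). This distribution has exact ranks on a sphere with its geodesic distance. By Theorem 3(A), it has no ranks in a Hilbert space, even up to constant factors.

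# 4. Conclusion

Among features with a density, the label projection correlation is a Gini correlation of ranks exactly on the line and for the planar laws $P_\varepsilon$, $0\le\varepsilon\le1/\sqrt2$, up to similarity. For every other density, no choice of kernel reproduces it, dominates it, or is dominated by it.

Some questions remain. We have not classified singular distributions, and Example 2 shows that they behave differently. Theorems 3 and 4 do not give a necessary and sufficient condition for Eq.(6). Finally, our results concern population correlations, and the labels constructed in the proofs depend only weakly on $X$. The two correlations may still be close on a restricted family of labels.

# Appendix

The Appendix proves Lemma 1, states three further lemmas, and then proves Theorems 1–4 and Corollary 1.

***The proof of Lemma 1.*** Let $\varphi$ be bounded with $E\varphi(X)=0$. For small $\delta>0$, the conditional class probabilities $p_1+\delta\varphi,\ p_2-\delta\varphi,\ p_3,\dots,p_K$ define a label. By Eq.(4), its two correlations are

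$$\frac{3\delta^2}{\pi}\Big(\frac1{p_1}+\frac1{p_2}\Big)\mathcal E_\rho(\varphi P)\quad\text{and}\quad\frac{3\delta^2}{\pi}\Big(\frac1{p_1}+\frac1{p_2}\Big)\mathcal E_d(\varphi P). \tag{10}$$

Let $\Gamma$ be the support of the law of $(X,T(X))$. Take finitely many points $(x_i,z_i)\in\Gamma$ and numbers $b_i$ with sum zero. Apply Eq.(10) to

$$\varphi(x)=\sum_ib_i\frac{I\{(x,T(x))\in B_i\}}{\Pr\{(X,T(X))\in B_i\}},$$

where the balls $B_i$ shrink to $(x_i,z_i)$. The two energies converge to $-\sum b_ib_j\rho(x_i,x_j)$ and $-\sum b_ib_j\|z_i-z_j\|$. Thus each inequality in Eq.(6) passes separately to these finite sums. With two points, it passes to $\rho(x_1,x_2)$ and $\|z_1-z_2\|$.

(1) We have $\|z_1-z_2\|\le c_2\rho(x_1,x_2)$ on $\Gamma$, so $\Gamma$ is the graph of a map on a dense subset of $S$. Since $\rho$ is continuous, the map extends continuously to $S$. Since $\Gamma$ is closed, it is the graph of this extension. The extension equals $T$ almost surely, and the assertion follows.

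(2) The variable $\rho(X_1,X_2)-d(X_1,X_2)$ has one sign almost surely and has mean zero. It therefore vanishes almost surely, and Eq.(2) gives equal correlations. □

From now on, whenever $X$ has a density $f$, we take $f=0$ off $S$. For $\alpha\ne0$, write

$$g(\alpha,t)=\frac1{\|\alpha\|}\int_{\{z:\alpha^Tz=t\}}f,\qquad N_x(v)=\pi\int|\alpha^Tv|\,g(\alpha,\alpha^Tx)\,d\sigma(\alpha).$$

Thus $g(\alpha,\cdot)$ is the density of $\alpha^TX$, and $g$ is even and homogeneous of degree $-1$. For points of $\mathbb R^p$, "almost every" refers to Lebesgue measure.

***Lemma 2.*** *Suppose that $p\ge2$ and $X$ has a density. Let $U(x)=E\|x-X\|^{-1}$.*

(1) *$\rho(x,y)\le\pi U(x)\|x-y\|$. The function $U$ is finite almost everywhere, and is bounded if $f$ is bounded.*

(2) *For each $R>0$ there is $c_R>0$ such that $\rho(x,y)\ge c_R\|x-y\|$ whenever $\|x\|,\|y\|\le R$.*

(3) *For each $v$ and almost every $x$, $\rho(x,x+sv)/s\to N_x(v)<\infty$ as $s\downarrow0$.*

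***The proof of Lemma 2.*** Let $\theta$ be the angle subtended by $x,y$ at $z$. If $\theta\le\pi/2$, then $2\theta/\pi\le\sin\theta\le\|x-y\|/\|x-z\|$. Otherwise $\|x-y\|\ge\|x-z\|$. In both cases

$$\theta\le\pi\|x-y\|/\|x-z\|. \tag{11}$$

This gives (1), because $\|z\|^{-1}$ is locally integrable for $p\ge2$.

For (2), let $\ell$ be the line through $x$ and $y$. Then

$$\theta\ge\sin\theta=\frac{\|x-y\|\operatorname{dist}(z,\ell)}{\|x-z\|\|y-z\|}\ge\|x-y\|\frac{\operatorname{dist}(z,\ell)}{(R+\|z\|)^2}.$$

The expectation of the last fraction at $z=X$ is positive and continuous on the compact set of lines meeting the closed ball of radius $R$.

For (3), Eq.(3) and Tonelli's theorem give $\rho(x,x+sv)=\int_0^sN_{x+rv}(v)\,dr$. Apply Lebesgue's differentiation theorem on each line parallel to $v$. □

The next lemma is Lévy's classical representation. It follows from the existence and uniqueness of the spectral measure of a symmetric 1-stable law (Samorodnitsky and Taqqu 1994, Section 2.4). Under its hypotheses, $e^{-\psi}$ is the characteristic function of such a law, by the theorems of Schoenberg and Bochner.

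***Lemma 3.*** *An even finite signed measure $m$ on the unit sphere is determined by the function $v\mapsto\int|\alpha^Tv|\,m(d\alpha)$. Suppose that $\psi$ is continuous, $\psi(sv)=|s|\psi(v)$, and $\sum b_ib_j\psi(u_i-u_j)\le0$ for all finite families with $\sum b_i=0$. Then $\psi$ has this form with $m\ge0$.*

Let $\gamma_p^{-1}=\int|\alpha_1|\,d\sigma(\alpha)$, so that $\gamma_2=\pi/2$. For an invertible matrix $J$,

$$\|Jv\|=\frac{\gamma_p}{|\det J|}\int|\alpha^Tv|\,\|J^{-T}\alpha\|^{-p-1}\,d\sigma(\alpha). \tag{12}$$

Indeed, $\int\phi(A\alpha)\,d\sigma=|\det A|^{-1}\int\phi\,d\sigma$ for $\phi$ homogeneous of degree $-p$. Take $A=J^{-T}$ and $\phi(\beta)=|\beta^TJv|\,\|\beta\|^{-p-1}$.

***Lemma 4.*** *Let $D$ be invertible, $w(x)=1-a^Tx$, and*

$$T(x)=Dx/w(x),\qquad x\in W=\{w>0\}. \tag{13}$$

*Let $J_x$ be the derivative of $T$ at $x$, and put*

$$g_T(\alpha,t)=\frac{c_D\|\alpha\|^p}{\|D^{-T}(\alpha-ta)\|^{p+1}},\qquad c_D=\frac{\gamma_p}{\pi|\det D|}.$$

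(1) *For $x,y\in W$ and $v\in\mathbb R^p$,*

$$\|J_xv\|=\pi\int|\alpha^Tv|\,g_T(\alpha,\alpha^Tx)\,d\sigma(\alpha),\qquad\|T(x)-T(y)\|=\pi\int\Big|\int_{\alpha^Tx}^{\alpha^Ty}g_T(\alpha,t)\,dt\Big|\,d\sigma(\alpha). \tag{14}$$

(2) *Suppose that $X$ has a density and $S\subset W$. Define $\mu(B)=E[I\{T(X)\in B\}/w(X)]$. For $\beta\ne0$, the image of $\mu$ under $y\mapsto\beta^Ty$ has density $t\mapsto g(D^T\beta+ta,t)$.*

***The proof of Lemma 4.*** With $\alpha=D^T\beta+ta$, we have

$$\beta^TT(x)-t=(\alpha^Tx-t)/w(x). \tag{15}$$

Differentiating at a point with $\alpha^Tx=t$ gives $J_x^T\beta=\alpha/w(x)$, that is, $J_x^{-T}\alpha=w(x)D^{-T}(\alpha-ta)$. Also $J_x=w^{-2}D(wI_p+xa^T)$, so $\det J_x=w^{-p-1}\det D$. On substitution in Eq.(12), the powers of $w$ cancel and the first identity follows. The map $T$ sends segments injectively onto segments, so integration from $x$ to $y$ gives the second.

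By Eq.(15), the level set $\{\beta^TT=t\}$ is $\{\alpha^Tx=t\}\cap W$. The gradient of $\beta^TT$ has norm $\|\alpha\|/w$ there. The coarea formula, applied to $f/w$, proves (2). □

***The proof of Theorem 1.*** For any $\varepsilon\ge0$, let $\mu_\varepsilon$ be the signed measure on the unit disc with density $q_\varepsilon(y)/(2\pi\sqrt{1-\|y\|^2})$. For a unit vector $\beta$, parametrize the chord $\beta^Ty=t$ by

$$y=t\beta+\sqrt{1-t^2}\cos\theta\,\beta^\perp,\qquad0<\theta<\pi.$$

Arc length divided by $\sqrt{1-\|y\|^2}$ is $d\theta$. The averages of $y_1$ and $\|y\|^2$ over $\theta$ are $t\beta_1$ and $(1+t^2)/2$. Hence the projection of $\mu_\varepsilon$ on $\beta$ has density

$$\tfrac12\big(1+2\varepsilon t\beta_1+\varepsilon^2t^2\big)=\tfrac12\|\beta+t\varepsilon e_1\|^2,\qquad|t|<1. \tag{16}$$

Now let $\varepsilon\le1/\sqrt2$. The function in Eq.(8) is nonnegative. By Eq.(16) with $\beta=e_1$, its integral is $\frac12\int_{-1}^1(1+\varepsilon t)\,dt=1$.

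Apply Lemma 4 to $T=T_\varepsilon$, for which $D=I_2$, $a=\varepsilon e_1$ and $c_D=1/2$. We have $T(X)=V$ and $1/w(X)=1+\varepsilon V_1$, so $\mu=\mu_\varepsilon$. By Eq.(16) and homogeneity, $g=g_T$ almost everywhere on $\{(\alpha,t):|t|<\|\alpha-ta\|\}$. By Eq.(15), this set includes every line that strictly separates two points of $S$. Comparing Eq.(3) with Eq.(14) proves the theorem. □

***The proof of Theorem 2.*** Theorem 1 shows that (4) implies (1). Clearly (1) implies (2) and (3), and Lemma 1(2) shows that (2) implies (1).

Assume (3). Using a common $\delta$ in Eq.(10), we see that $\mathcal E_\rho(\varphi P)=\mathcal E_\rho(\varphi'P)$ implies $\mathcal E_d(\varphi P)=\mathcal E_d(\varphi'P)$. The two-point construction in the proof of Lemma 1 provides $\varphi_0$ with $\mathcal E_\rho(\varphi_0P)=1$. Taking $\varphi'=\mathcal E_\rho(\varphi P)^{1/2}\varphi_0$ shows that the two energies are proportional. By Eq.(4), so are the correlations, and (2) follows.

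It remains to derive (4) from (1). Normalize $T$. By Lemma 1(1), we may assume that

$$\|T(x)-T(y)\|=\rho(x,y)\qquad(x,y\in S). \tag{17}$$

Every neighbourhood of a point of $S$ meets $S$ in positive Lebesgue measure. Thus a subset of $S$ that omits only a null set is dense in $S$.

**Step 1. The map $T$ is projective.** By Lemma 2(1), $T$ is Lipschitz on each set $S_n=S\cap\{U\le n\}$. These sets are closed, by Fatou's lemma, and cover almost all of $S$. Each restriction has a Lipschitz extension to $\mathbb R^p$ that is differentiable almost everywhere. Here we use Kirszbraun's theorem and Rademacher's theorem for Hilbert-valued maps (Benyamini and Lindenstrauss 2000, Chapters 1 and 6).

Call $x$ *regular* if it belongs to some $S_n$ for which the extension has a derivative $D_x$ at $x$ and, for almost every $v$, there are $s_j\downarrow0$ with $x+s_jv\in S_n$. By the one-dimensional density theorem and Fubini's theorem, almost every $x\in S$ is regular. At such a point, Lemma 2(2) gives $\|D_xv\|\ge c_R\|v\|$ for $R>\|x\|$ and almost every $v$. Hence $D_x$ is injective.

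Let $x$ be regular. For almost every $y\in S$, there are points $x+s_j(y-x)\in S_n$ with $s_j\downarrow0$. Since $\rho$ is additive along segments and a Hilbert norm is strictly convex, their images lie on the segment from $T(x)$ to $T(y)$ once $s_j<1$. Passing to difference quotients yields

$$T(y)-T(x)\ \text{ is a positive multiple of }\ D_x(y-x). \tag{18}$$

By Fubini's theorem, choose distinct regular points $x_0,b$ such that Eq.(18) holds for both $(x_0,b)$ and $(b,x_0)$. Translate so that $x_0=0$ and $T(0)=0$, and put $D=D_0$. By Eq.(18) and continuity, $T(S)$ lies in the range of $D$, and so does the range of $D_b$. Identify the range of $D$ isometrically with $\mathbb R^p$, and set $B=D^{-1}D_b$. For almost every $y\in S$, there are $\lambda(y),\lambda'(y)>0$ with

$$T(y)=\lambda(y)Dy,\qquad\lambda(y)y-\lambda(b)b=\lambda'(y)B(y-b). \tag{19}$$

Eq.(18) for $(b,0)$ shows that $Bb\in\mathbb Rb$. Thus $B$ induces a linear map on $\mathbb R^p/\mathbb Rb$. By Eq.(19), the class of $y$ is an eigenvector of this map for a set of $y$ of positive measure. A finite union of proper subspaces is null, so the induced map is multiplication by a scalar $\tau$. Hence $Bv=\tau v+\ell(v)b$ for a linear form $\ell$.

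For $y\notin\mathbb Rb$, compare the coefficients of $y$ and $b$ in Eq.(19):

$$\lambda(y)=\tau\lambda'(y),\qquad\lambda(b)=\lambda'(y)\{\tau-\ell(y-b)\}.$$

Therefore $1/\lambda$ agrees almost everywhere on $S$ with an affine function $w$. By continuity, $w\ge0$ and $w(y)T(y)=Dy$ on all of $S$. Difference quotients at the origin give $w(0)=1$, and injectivity of $D$ gives $w>0$ elsewhere on $S$. Thus $T$ has the form of Eq.(13), with $S\subset W$.

**Step 2. The projections are determined.** Fix $v$ in a countable dense set. Almost every $x\in S$ is a limit of points $x+sv\in S$ with $s\downarrow0$, so Eq.(17) and Lemma 2(3) give $N_x(v)=\|J_xv\|$. A seminorm that is finite on a basis is continuous. Hence, for almost every $x\in S$, this equality holds for all $v$. Lemma 3 and Eq.(14) now give

$$g(\alpha,\alpha^Tx)=g_T(\alpha,\alpha^Tx)\quad\text{for almost every }x\in S\text{ and almost every }\alpha.$$

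For almost every $\alpha$, the functions $g(\alpha,\cdot)$ and $g_T(\alpha,\cdot)$ therefore agree almost surely at $\alpha^TX$. Equivalently, they agree almost everywhere on $\{t:g(\alpha,t)>0\}$. In particular, $g\le g_T$ almost everywhere.

By Eqs.(3), (14) and (17), these two functions have the same integral over the hyperplanes separating any two points of $S$. Using a countable dense set of pairs, we obtain $g=g_T$ on almost every hyperplane that strictly separates two points of $S$. On almost every other hyperplane, $g=0$.

Let $\mu$ be as in Lemma 4(2). The set $T(S)$ has diameter at most $\pi$, and $1/w(x)=1+a^TD^{-1}T(x)$. Thus $\mu$ is finite, absolutely continuous and compactly supported. Let $\Omega$ be the closed convex hull of $T(S)$, which has nonempty interior, and put

$$h(\beta)=\max_{y\in\Omega}\beta^Ty,\qquad l(\beta)=\min_{y\in\Omega}\beta^Ty.$$

The linear bijection $(\beta,t)\mapsto(D^T\beta+ta,t)$ preserves null sets, and by Eq.(15) it matches the separating hyperplanes of $T(S)$ and $S$. Hence the projection of $\mu$ on $\beta$ has density

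$$c_D\|\beta\|^{-p-1}\|D^T\beta+ta\|^p\,I\{l(\beta)<t<h(\beta)\}. \tag{20}$$

This holds for almost every $\beta$, and then for all $\beta\ne0$ by weak continuity.

**Step 3. The set $\Omega$ is an ellipsoid.** Let $G(\beta,t)=\|D^T\beta+ta\|^2$. For integers $j\ge0$,

$$\partial_t\big(t^jG^{p/2+1}\big)=\big\{jt^{j-1}G+(p/2+1)t^j\partial_tG\big\}G^{p/2}.$$

The expression in braces is a polynomial in $(\beta,t)$. Substituting $t=\beta^Ty$ and integrating against $\mu(dy)$ gives a polynomial in $\beta$. By Eq.(20), that polynomial equals $A_+h^j-A_-l^j$, where

$$A_+=c_D\|\beta\|^{-p-1}G(\beta,h)^{p/2+1},\qquad A_-=c_D\|\beta\|^{-p-1}G(\beta,l)^{p/2+1}.$$

Both $A_+$ and $A_-$ are positive unless $D^T\beta\in\mathbb Ra$.

Fix $\xi\in\mathbb R^p$. By the binomial theorem, $M_j=A_+(h-\xi^T\beta)^j-A_-(l-\xi^T\beta)^j$ is also a polynomial in $\beta$. Direct expansion gives

$$M_{j+1}^2-M_jM_{j+2}=Hr_\xi^{\,j},\qquad H=A_+A_-(h-l)^2,\qquad r_\xi=(h-\xi^T\beta)(l-\xi^T\beta).$$

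The cases $j=0,1$ show that $H$ is a nonzero polynomial and that $r_\xi$ is rational on $\{H\ne0\}$. When $r_\xi$ is written in lowest terms, every power of its denominator divides $H$. The denominator is therefore constant, and by continuity $r_\xi$ is a polynomial.

It follows that $hl=r_0$ is a polynomial, and so is $(\xi^T\beta)(h+l)=r_0-r_\xi+(\xi^T\beta)^2$. Taking two different coordinate vectors for $\xi$ shows that $h+l$ is a polynomial. By homogeneity, $h+l=2y_0^T\beta$ for some $y_0$, and $Q=(h-l)^2/4$ is a positive definite quadratic form. Thus

$$h(\beta)=y_0^T\beta+\sqrt{Q(\beta)},$$

which is the support function of an ellipsoid with centre $y_0$.

**Step 4. The dimension is two.** Map $\Omega$ affinely onto the unit ball, and let $\mu'$ be the image of $\mu$. By Eq.(20), the ratio $\delta^{-1}\mu'\{z:\theta^Tz>1-\delta\}$ has a positive limit as $\delta\downarrow0$, for almost every unit vector $\theta$. By Fatou's lemma,

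$$\liminf_{\delta\downarrow0}\frac1\delta\int\mu'\{z:\theta^Tz>1-\delta\}\,d\sigma(\theta)>0.$$

On the other hand, Fubini's theorem bounds the integral by

$$\sigma\{\theta:\theta_1>1-\delta\}\;\mu'\{1-\delta<\|z\|\le1\}=o\big(\delta^{(p-1)/2}\big),$$

because $\mu'$ gives no mass to the unit sphere. These bounds are incompatible when $p\ge3$. Hence $p=2$.

**Step 5. The law is $P_\varepsilon$.** The set $T(W)$ is an open half-plane or the whole plane, and its closure contains $\Omega$. Thus the centre $y_0$ equals $T(x_*)$ for some $x_*\in W$. Move the two origins to $x_*$ and $y_0$. The map $T$ retains the form of Eq.(13), with new $D$ and $a$, because $w(x)\{T(x)-T(x_*)\}$ is affine and vanishes at $x_*$. Steps 2 and 3 apply in the new coordinates, now with $h=-l=\sqrt Q$.

Integrating Eq.(20) gives

$$\mu(\mathbb R^2)=2c_D\|\beta\|^{-3}\sqrt Q\,Q_1,\qquad Q_1=\|D^T\beta\|^2+\tfrac13\|a\|^2Q.$$

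So $QQ_1^2$ is a positive multiple of $(\beta_1^2+\beta_2^2)^3$. Since $\beta_1^2+\beta_2^2$ is irreducible over $\mathbb R$, both $Q$ and $Q_1$ are multiples of it, and so is $\|D^T\beta\|^2$. Thus $\Omega$ is a disc of some radius $R$, and $D$ is a multiple of an orthogonal matrix.

After a linear similarity of $X$ and a rotation of the target, $T(x)/R=x/(1-\varepsilon x_1)$ for some $\varepsilon\ge0$. By Eq.(20), the projections of the image of $\mu$ under $y\mapsto y/R$ are a common positive multiple of those in Eq.(16). Finite signed measures with the same projections have the same Fourier transform, so this image is a positive multiple of $\mu_\varepsilon$. Hence $q_\varepsilon\ge0$ on the disc, which forces $\varepsilon\le1/\sqrt2$.

Finally, put $V=T(X)/R$. Then $w(X)=1/(1+\varepsilon V_1)$, so removing the weight in the definition of $\mu$ shows that $V$ has the density in Eq.(8). Since $X=V/(1+\varepsilon V_1)$, statement (4) holds. □

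***The proof of Corollary 1.*** For $p\ge2$, apply Theorem 2. The map $T_\varepsilon$ sends an ellipse of eccentricity $\varepsilon$ onto a disc, so it is a similarity only for $\varepsilon=0$.

For $p=1$, Lemma 1 gives $|F(x)-F(y)|=c|x-y|$ on $S$ with $c>0$. The support has no gap, because $F$ would take equal values at the endpoints of a gap. Hence $X$ is uniform on an interval. The converses follow from Eq.(1) and Theorem 1. □

***The proof of Theorem 3.*** Suppose that Eq.(6) holds. Normalize $T$ and take the version given by Lemma 1(1).

**Case (A).** Let $x_0+\mathbb Ru$ and $y_0+\mathbb Rv$ lie in $S$, where $u,v$ make an angle $\theta\in(0,\pi)$. Put $x^\pm=x_0\pm Ru$ and $y^\pm=y_0\pm Rv$. As $R\to\infty$, bounded convergence gives

$$\rho(x^+,x^-)\to\pi,\quad\rho(y^+,y^-)\to\pi,\quad\rho(x^\pm,y^\pm)\to\theta,\quad\rho(x^\pm,y^\mp)\to\pi-\theta.$$

For $\nu=\delta_{x^+}+\delta_{x^-}-\delta_{y^+}-\delta_{y^-}$, we obtain $\mathcal E_\rho(\nu)\to0$, and hence $\mathcal E_d(\nu)\to0$.

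The six distances between the four images stay bounded away from zero and infinity. Place the images isometrically in $\mathbb R^3$, with one at the origin, and pass to a subsequence. The limits are four distinct points $A,A',B,B'$ satisfying

$$\|A-A'\|+\|B-B'\|=\|A-B\|+\|A-B'\|+\|A'-B\|+\|A'-B'\|.$$

Add the triangle inequalities for $AA'$ through $B$ and $B'$, and for $BB'$ through $A$ and $A'$. All four must be equalities. Thus $B,B'$ lie strictly inside the segment $AA'$, and $A,A'$ lie strictly inside the segment $BB'$. This is impossible.

**Case (B).** By Lemma 2(1), $\rho$ is Lipschitz, and $T$ is Lipschitz on $S$. Extend $T$ to a Lipschitz map on $\mathbb R^p$.

The angle subtended by $x+su$ and $x+sv$ at $z\ne x$, divided by $s$, converges as $s\downarrow0$ to $\|u-v\|\sin\angle(u-v,z-x)/\|z-x\|$. By Eq.(11), it is at most $\pi\|u-v\|/\|x+su-z\|$. These bounds are uniformly integrable under $P$, since $f$ is bounded and $p\ge2$. Thus $\rho(x+su,x+sv)/s$ converges to a continuous function of $u-v$. By Lemma 2(3), this function is $N_x$ for almost every $x$.

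Take such an $x$ with $\|x\|<R$ that is also a density point of $S$ at which $T$ has a derivative $D_x$. Write $\|D_xv\|=\|Jv\|$ with a $p\times p$ matrix $J$. For any $u_1,\dots,u_n$, there are points $x+su_i+o(s)$ in $S$. Apply Lemma 1(1) to them, divide by $s$, and let $s\downarrow0$. We find that

$$\psi(v)=c_2N_x(v)-\|Jv\|$$

satisfies the hypotheses of Lemma 3. We also find that $c_1N_x(v)\le\|Jv\|\le c_2N_x(v)$. By Lemma 2, the singular values of $J$ therefore lie between $c_1c_R$ and $c_2\pi\sup U$.

The measure representing $\psi$ is nonnegative, so Eq.(12) gives, for almost every unit vector $\alpha$,

$$c_2\pi\,g(\alpha,\alpha^Tx)\ge\gamma_p|\det J|^{-1}\|J^{-T}\alpha\|^{-p-1}\ge c_R'>0. \tag{21}$$

The same constant $c_R'$ works for almost every $x\in S$ with $\|x\|<R$.

Let $C$ be the closed convex hull of $S$. Since $C$ contains no line, its recession cone is pointed. Hence there are a nonempty open set of vectors $\alpha$ and constants $b_1,b_2>0$ such that $\alpha^Tz\le b_1-b_2\|z\|$ for all $z\in C$ and all these $\alpha$. The support function of $C$ is finite and convex on that open set, so it is differentiable at some $\alpha_*\ne0$ in it. After scaling, $\|\alpha_*\|=1$. The function $\alpha_*^Tz$ has a unique maximizer $x_*$ on $C$. It has the same supremum on $S$ and attains it there, so $x_*\in S$.

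As $(\alpha,x)\to(\alpha_*,x_*)$, the sections $C\cap\{z:\alpha^Tz=\alpha^Tx\}$ remain bounded, and their only possible limit point is $x_*$. Their diameters therefore tend to zero. Since $f$ is bounded and $p\ge2$, we obtain $g(\alpha,\alpha^Tx)\to0$. Every neighbourhood of $x_*$ meets $S$ in positive measure, so this contradicts Eq.(21) for $R>\|x_*\|$. □

***The proof of Theorem 4.*** Write $\asymp$ for equality up to positive constants depending only on $p$. Let $v_0,\dots,v_p$ be the vertices of a regular simplex inscribed in the unit sphere. No two are antipodal, and every unit vector $\alpha$ satisfies $\alpha^Tv_i\ge1/p$ for some $i$. Choose $\delta>0$ so small that the set $A$ of unit vectors at distance at most $\delta$ from a vertex is disjoint from $-A$. Define

$$S=\{\|x\|\le1\}\cup\{r\omega:r\ge0,\ \omega\in A\},\qquad f(x)\propto(1+\|x\|^2)^{-p}I(x\in S).$$

We claim that, uniformly over unit vectors $\alpha$,

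$$g(\alpha,t)\asymp(1+t^2)^{-(p+1)/2}. \tag{22}$$

The upper bound follows by dropping the indicator. For $|t|\le1/2$, the unit ball supplies the lower bound. For $t>1/2$, choose $i$ with $\alpha^Tv_i\ge1/p$. The point $z=tv_i/(\alpha^Tv_i)$ lies on the hyperplane and satisfies $t\le\|z\|\le pt$. The ball of radius $\delta t/2$ around $z$ lies in $S$, which gives a lower bound of order $t^{p-1}t^{-2p}$. Negative $t$ follows by replacing $\alpha$ with $-\alpha$.

Let $\nu$ be a finite signed measure on $S$ of total mass zero, and let $\tilde\nu$ be its image under Eq.(9) on the unit sphere $\mathbb S^p$. By Eqs.(5) and (22) and the change of variables in Example 3,

$$\mathcal E_\rho(\nu)\asymp\int_{\mathbb S^p}\tilde\nu\{z:\theta^Tz\ge0\}^2\,d\theta.$$

We use two known facts about spherical harmonics of degree $j\ge1$ on $\mathbb S^p$. Integration over hemispheres multiplies them by zero for even $j$, and by a number of absolute value $\asymp j^{-(p+1)/2}$ for odd $j$ (Rubin 1999). The kernel $-\|z-z'\|$ has positive eigenvalues $\asymp j^{-(p+1)}$ on them (Brauchart et al. 2014). In terms of the Sobolev norm of order $-s$, with $s=(p+1)/2$, these facts give

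$$\mathcal E_\rho(\nu)\asymp\|\tilde\nu_{\rm odd}\|_{H^{-s}}^2,\qquad\mathcal E_d(\nu)\asymp\|\tilde\nu\|_{H^{-s}}^2,$$

where $\tilde\nu_{\rm odd}$ is the odd part of $\tilde\nu$.

The closure $Z$ of $T(S)$ lies in the closed upper hemisphere and meets the equator in $A\times\{0\}$. Hence $Z$ and $-Z$ are disjoint. Choose a smooth function $\chi$ equal to one on $Z$ and to zero on $-Z$. Then $\tilde\nu=2\chi\tilde\nu_{\rm odd}$. Multiplication by $\chi$ and taking the odd part are both bounded on $H^{-s}$, so $\mathcal E_\rho(\nu)\asymp\mathcal E_d(\nu)$. Eq.(4) now gives Eq.(6). □
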